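# Counting Nondegenerate Stationary Points Bounds the Generalization Error of Randomly Reweighted Smooth Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a training loss be twice continuously differentiable in $d$ parameters, and give $n$ i.i.d. samples Dirichlet$(k,\dots,k)$ weights, where $k$ is a positive integer. Let an arbitrary rule choose a nondegenerate stationary point of the weighted empirical risk. Let $M$ be the mean number of such points when the objective is rebuilt on a randomly reweighted half of the observed sample. We prove that the average Jensen-Shannon information between the hypothesis and a training sample is $O\big((d\log(2nk)+\mathbb E\log(1+M))/n\big)$. The same complexity gives a high-probability generalization bound for any bounded evaluation loss. No convexity, Lipschitz constant, moment condition or prior is needed. The dependence on $M$ is necessary, and the first term has the optimal order when $k$ is at least a positive power of $n$. If the rule returns a local minimum, it suffices to count local minima, with $d^2\log(2k)$ in place of the first term. This quadratic dependence on $d$ is unavoidable.

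**Index Terms:** Generalization Error Bounds, Jensen-Shannon Information, Non-Convex Learning, Stationary Points

## I. Introduction

Many learning methods, from robust regression to phase retrieval, stop at a stationary point of an empirical risk. Such an objective is usually considered benign when it has few stationary points. We ask whether this property of the optimization problem also limits overfitting.

Existing links between the two subjects need quantitative or structural assumptions. VC bounds obtained by counting solutions of equations require an algebraic or Pfaffian description of the model [3], [4]. Uniform convergence of gradients [5] and stability of strict saddle problems [6] require tail, Lipschitz or curvature constants. Kac-Rice calculations describe the stationary points in detail, but for particular models with Gaussian data [7]–[9]. Without such assumptions, empirical risk minimization can fail even for bounded convex losses in two dimensions [10].

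Information-theoretic bounds instead measure how much the hypothesis reveals about the data. They use mutual information [11], [12], its individual-sample version [13], or conditional mutual information (CMI) [14]. Aminian, Toni and Rodrigues [1] introduced an auxiliary distribution into this analysis. They obtained a bound through the Jensen-Shannon information, which is finite for every algorithm; see also [2]. This leaves the question of which algorithms make it *small*. The familiar distribution-free answers rely on sample compression, privacy or finite VC dimension [14], [15].

We give an answer in terms of the optimization landscape, for $C^2$ training losses with random sample weights.

1. We give a general criterion, based on auxiliary measures that see half of the sample. It bounds the Jensen-Shannon information, the CMI and the tail of the generalization error.
2. We verify the criterion for every rule that selects a nondegenerate stationary point. The complexity is $O(d\log(2nk))+\log(1+M)$, where $M$ counts such points on reweighted half samples.
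3. We show that counting only local minima gives a complexity quadratic in $d$, and that this is necessary. Saddle points therefore matter for generalization even if the learner never returns one.
4. We show that neither the random weights nor the half samples can be dispensed with.

To our knowledge, no earlier generalization bound depends on a smooth non-convex problem only through its dimension and a count of stationary points.

Several ingredients come from earlier work. For $k=1$ the weights are those of the Bayesian bootstrap [17], [18]. Comparing an algorithm with its runs on subsamples underlies stable compression bounds [19] and data-dependent priors [20]. Resampling is known to stabilize bounded real-valued predictions [21]. Our proof also uses the Kac-Rice method and the pyramid decomposition behind Micchelli's recurrence for simplex splines [22].

Logarithms are natural and $[n]=\{1,\dots,n\}$. All spaces are standard Borel and all maps are measurable. For a random variable $V\ge0$ we write $\|V\|_\gamma=(\mathbb EV^\gamma)^{1/\gamma}$. For $0<\gamma<1$ this functional is *superadditive*: $\sum_j\|V_j\|_\gamma\le\|\sum_jV_j\|_\gamma$, and likewise for integrals.

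## II. Problem Formulation

The training set $S=(Z_1,\dots,Z_n)$ is drawn i.i.d. from an unknown distribution $\mu$ on $\mathcal Z$. A learner is a kernel $P_{W|S}$ into a hypothesis space $\mathcal W$. For an evaluation loss $\ell$, put

$$L_P(w)=\int\ell(w,z)\,\mu(dz),\qquad L_E(w)=\frac1n\sum_{i}\ell(w,Z_i),\qquad \overline{\mathrm{gen}}=\mathbb E[L_P(W)-L_E(W)].$$

With $\widehat P_i=\frac12(P_{W,Z_i}+P_W\otimes\mu)$, the Jensen-Shannon information is

$$I_{JS}(W;Z_i)=\tfrac12KL(P_{W,Z_i}\|\widehat P_i)+\tfrac12KL(P_W\otimes\mu\|\widehat P_i).$$

If $\ell$ is $\sigma$-subgaussian under every $\widehat P_i$, then [1, Corollary 1] gives

$$|\overline{\mathrm{gen}}|\le\frac2n\sum_i\sqrt{2\sigma^2I_{JS}(W;Z_i)}.\tag{1}$$

The CMI is $I(W;U\mid\tilde Z)$, where $\tilde Z$ consists of $n$ pairs of independent samples and a uniform $U\in\{\pm1\}^n$ selects $S$ from them [14]. For $y,m\in[0,1]$, let $\Delta(y,m)$ be the KL divergence of Bernoulli$(y)$ relative to Bernoulli$(\frac{y+m}2)$. It is convex in $y$, and $\frac12(y-m)^2\le\Delta(y,m)\le\log2$.

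**The training objective.** Let $\mathcal M$ be a smooth manifold of dimension $d\ge1$, such as an open subset of $\mathbb R^d$ or a sphere. The training loss $f:\mathcal M\times\mathcal Z\to\mathbb R$ is $C^2$ in its first argument. It need not be related to $\ell$. For a probability vector $p$, put

$$F_p(w)=\sum_ip_if(w,Z_i).$$

Fix a level $t\in(-\infty,\infty]$. A point $w$ is *admissible* for $F_p$ if it is stationary, its Hessian is nonsingular, and $F_p(w)\le t$. The choice $t=\infty$ allows all nondegenerate stationary points.

**The learners.** Fix an integer $k\ge1$ and draw $p\sim\mathrm{Dirichlet}(k,\dots,k)$ independently of $S$. A *stationary-point learner* returns either an admissible point of $F_p$ or a failure symbol $\bot$, with $\ell(\bot,\cdot)=0$. Its choice may depend on $S$ and $p$ in any way. Since $\mathrm{Var}(np_i)\le1/k$, a large $k$ makes the reweighting slight.

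**The half-sample count.** Let $\theta=1-2^{-1/k}$, so that $\theta\ge1/(2k)$. Draw independent $\alpha_i\sim\mathrm{Binomial}(k,\theta)$; each vanishes with probability $1/2$. Then draw $p'\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_n)$, with $p_i'=0$ when $\alpha_i=0$. For a fixed sample $s$, define

$$M(s)=\mathbb E_{\alpha,p'}\,\#\{\text{admissible points of }F_{p'}\},$$

where the count is zero if all $\alpha_i$ vanish. Define $M_0(s)$ in the same way, counting only admissible local minima. For $k=1$, the weights $p'$ are the Bayesian bootstrap on a random half of the sample.

## III. Main Results

We begin with the general criterion. Throughout, $T$ is a uniformly random subset of $[n]$.

**Theorem 1.** Suppose that there are measures $\Lambda_T(\cdot\mid s_T)$ on $\mathcal W$, depending on the sample only through $s_T=(z_i)_{i\in T}$, such that

$$P_{W|S=s}(A)\le\|\Lambda_T(A\mid s_T)\|_{1/3}\quad\text{for all }s\text{ and }A.\tag{2}$$

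Put $K(s)=\mathbb E_T\Lambda_T(\mathcal W\mid s_T)\in[1,\infty]$. Then the following hold for every $\mu$.

(a) If $b_i:\mathcal W\times\mathcal Z\to[0,\infty]$ satisfy $\int b_i(w,z)\mu(dz)\le1$ for all $w$, then

$$\mathbb E\left[\frac1{K(S)}\prod_{i=1}^n\frac{2b_i(W,Z_i)}{1+b_i(W,Z_i)}\right]\le1.$$

(b) $\sum_iI_{JS}(W;Z_i)\le2\,\mathbb E\log K(S)$, and the CMI is at most $3\,\mathbb E\log K(S)$.

(c) If $\ell$ takes values in $[0,1]$, then with probability at least $1-\delta$,

$$n\,\Delta\big(L_E(W),L_P(W)\big)\le\log K(S)+\log(3n/\delta).$$

The factor $2b/(1+b)$ converts a likelihood ratio against $P_W\otimes\mu$ into one against the mixture $\widehat P_i$ of [1]. The product form in (a) matters, because single-sample information alone cannot give tail bounds [16].

The next two theorems are our main results.

**Theorem 2.** Every stationary-point learner satisfies (2) with

$$\log K(s)\le15(d+1)\log(5nk)+\log(1+M(s)).$$

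**Theorem 3.** Every stationary-point learner that returns only local minima or $\bot$ satisfies (2) with

$$\log K(s)\le2(d+2)^2\log(2k)+\log(1+M_0(s)).$$

**Corollary 1.** Under the subgaussian assumption of (1), every stationary-point learner satisfies

$$|\overline{\mathrm{gen}}|\le4\sigma\sqrt{\frac{15(d+1)\log(5nk)+\mathbb E\log(1+M(S))}{n}}.$$

For any $\ell$ with values in $[0,1]$, with probability at least $1-\delta$ over $(S,p)$, *every* admissible point $w$ of $F_p$ satisfies

$$\Delta\big(L_E(w),L_P(w)\big)\le\frac{15(d+1)\log(5nk)+\log(1+M(S))+\log(3n/\delta)}{n}.\tag{3}$$

The right side of (3) is determined by the observed sample and is unchanged by smooth reparametrization. When $L_E(w)=0$, the risk $L_P(w)$ is at most twice this quantity. Stationary points above the level $t$ do not enter the count. Read in reverse, (3) says that a constant generalization gap with $d\log(2nk)=o(n)$ requires exponentially many stationary points on half samples.

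Nondegeneracy is needed, as $f\equiv0$ shows. On an open subset of $\mathbb R^d$, it holds almost surely after a generic linear term is added to $f$, by Sard's theorem.

Three propositions show how far these results can be improved. All use $t=\infty$.

**Proposition 1.** Let $f(w,z)=\|w-z\|^2$ on $\mathbb R^d$, so that $M\le1$, and let $W$ be the minimizer of $F_p$. There is a universal $c>0$ such that, for all $n,d,k$, some $\mu$ gives

$$I_{JS}(W;Z_i)\ge c\min\{1,\ d\log(2k)/n\}\quad\text{for all }i.$$

Thus the dimension term of Theorem 2 has the optimal order when $k\ge n^a$ for a fixed $a>0$. No vanishing information bound holds uniformly as the reweighting is turned off.

**Proposition 2.** For all $n,k$ and $q\in(0,1/2]$, there is a problem with $d=1$ and a binary loss $\ell$ such that:

- $F_p$ has at most five admissible points in expectation;
- with probability at least $1-1/e$, one of them has $L_E=0$ and $L_P=q$;
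- $\mathbb EM(S)\le5\big(\frac{1-q/2}{1-q}\big)^n$.

So the count for $F_p$ itself cannot replace the half-sample count. Moreover, both $\Delta(0,q)$ and $\log\frac{1-q/2}{1-q}$ equal $q/2+O(q^2)$. Applying Markov's inequality to $M$, and letting $n\to\infty$ and then $q\to0$, shows that the coefficient of $\log(1+M)$ in (3) cannot be reduced.

**Proposition 3.** For all $n,k$ and $d\ge2$, there are a problem with $\mathbb EM_0(S)\le2$ and a learner as in Theorem 3 such that

$$I_{JS}(W;Z_i)\ge\frac{(d-1)^2}{200\,(n+(d-1)^2)}\quad\text{for all }i.$$

In this problem $f(w,Z)$ is Gaussian with variance at most $4$ for every $w$, and the choice $\ell=f$ gives $\overline{\mathrm{gen}}\ge(d-1)/(5\sqrt n)$.

## IV. Proofs

### A. Proof of Theorem 1

Let $\bar\Lambda_T$ be $\Lambda_T$ normalized to mass one, or zero if the mass is $0$ or $\infty$. Fix $s$ with $K(s)<\infty$. Hölder's inequality turns (2) into

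$$P_{W|S=s}(A)\le K(s)\|\bar\Lambda_T(A\mid s_T)\|_{1/2}.$$

Let $\nu$ and $q_T$ be the densities of $P_{W|S=s}$ and $\bar\Lambda_T$ with respect to a common finite measure. Apply the inequality to the cells of a refining, generating sequence of finite partitions. Martingale convergence gives

$$\nu\le K(s)\big(\mathbb E_T\sqrt{q_T}\big)^2\quad\text{almost everywhere.}\tag{4}$$

*Part (a).* By monotone convergence we may assume that the $b_i$ are finite. Where all $b_i=b_i(w,z_i)$ are positive, Cauchy-Schwarz gives

$$\big(\mathbb E_T\sqrt{q_T}\big)^2\le\mathbb E_T\Big[q_T\prod_{i\notin T}b_i\Big]\ \mathbb E_T\prod_{i\notin T}b_i^{-1}=\mathbb E_T\Big[q_T\prod_{i\notin T}b_i\Big]\prod_{i=1}^n\frac{1+b_i}{2b_i}.$$

Elsewhere the product in (a) vanishes. Hence the expectation in (a) is at most

$$\mathbb E_{T,S}\int\prod_{i\notin T}b_i(w,Z_i)\,\bar\Lambda_T(dw\mid S_T).$$

Integrating first over the samples outside $T$ bounds this by one.

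*Part (b).* We may assume $\mathbb E\log K(S)<\infty$. Write $dP_{W,Z_i}/d\widehat P_i=1+x_i$. Then $|x_i|\le1$, and $P_W\otimes\mu$ has density $1-x_i$. Take $b_i=(1+x_i)/(1-x_i)$. For every $A$,

$$\int_{A\times\mathcal Z}b_i\,d(P_W\otimes\mu)\le P_W(A).$$

Thus $b_i$ meets the condition of (a) after a change on a $P_W$-null set. Since $2b_i/(1+b_i)=1+x_i$, Jensen's inequality gives

$$\sum_iKL(P_{W,Z_i}\|\widehat P_i)\le\mathbb E\log K(S).$$

The two divergences in $I_{JS}$ are the $\widehat P_i$-means of $h(x_i)$ and $h(-x_i)$, where

$$h(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-r}{1+rx}\,dr\in[x^2/3,\ x^2].$$

The second divergence is therefore at most three times the first. This proves the Jensen-Shannon bound.

For the CMI, fix $\tilde Z$ and use one dominating measure in (4) for all selections $u$. Put $g_u=\mathbb E_T\sqrt{q_{T,u}}$ and $\bar q=\mathbb E_{T,U}q_{T,U}$. At a fixed $w$, let $\beta_T(R)$ be the Fourier-Walsh coefficients of $u\mapsto\sqrt{q_{T,u}}$. They vanish unless $R\subseteq T$, so Cauchy-Schwarz gives $\hat g(R)^2\le2^{-|R|}\mathbb E_T\beta_T(R)^2$.

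Bonami's inequality [23] states that $\|g\|_3^2\le\sum_R2^{|R|}\hat g(R)^2$. With Parseval's identity it gives $\mathbb E_Ug_U^3\le\bar q^{3/2}$. By (4),

$$\mathbb E\big[K(S)^{-3/2}(\nu_U/\bar q)^{1/2}(W)\,\big|\,\tilde Z\big]\le\int\mathbb E_Ug_U^3\ \bar q^{-1/2}\le\int\bar q\le1.$$

Jensen's inequality gives $\mathbb E\log(\nu_U/\bar q)(W)\le3\,\mathbb E\log K(S)$. The left side is at least the CMI, because $\int\bar q\le1$.

*Part (c).* Put $X=n\Delta(L_E(W),L_P(W))$ and fix $r>0$. For each $w$, write $m=L_P(w)$. If some $y\in(m,1]$ solves $n\Delta(y,m)=r$, set

$$b(w,z)=\frac ym\,\ell(w,z)+\frac{1-y}{1-m}\,(1-\ell(w,z)),$$

with $\infty\cdot0=0$. Otherwise set $b=1$. The function $\log\frac{2b}{1+b}$ is concave in $b$. Its average over the sample is therefore at least

$$L_E\log\frac{2y}{y+m}+(1-L_E)\log\frac{2(1-y)}{2-y-m},$$

which is at least $r/n$ when $L_E\ge y$. Apply (a), and repeat with $1-\ell$. This yields $\mathbb E[\mathbf 1\{X\ge r\}/K(S)]\le2e^{-r}$. Since $X\le n\log2$, integration in $r$ gives

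$$\mathbb E[e^X/K(S)]\le1+2n\log2\le3n.$$

Markov's inequality finishes the proof. ∎

### B. Two Lemmas on the Simplex

For nonempty $J\subseteq[N]$, let $\mathbb E_J$ denote expectation over a uniformly random probability vector $p$ supported on $J$. Set $\mathbb E_\emptyset=0$. Inside $\|\cdot\|_{1/3}$, the set $J$ contains each index independently with probability $\theta$. Given vectors $x_1,\dots,x_N$, write $X(p)=\sum_jp_jx_j$.

The first lemma compares the simplex with its faces, for functions of a few linear statistics.

**Lemma 1.** Let $x_j\in\mathbb R^D$, let $\varphi\ge0$ be bounded, and put $u(J)=\mathbb E_J\varphi(X)$. Then

$$u([N])\le\theta^{-4(D+1)}\|u(J)\|_{1/3}.$$

*Proof.* If $N\le D+1$, the event $J=[N]$ suffices. Otherwise put $r=N-D-1\ge1$. We first prove

$$\frac1N\sum_ju([N]\setminus\{j\})^{1/3}\ge(r/N)^{4/3}\,u([N])^{1/3}.\tag{5}$$

Only finitely many laws of $X$ occur, so by $L^1$ approximation we may take $\varphi$ bounded and continuous. Both sides are then continuous in the $x_j$. We may therefore assume that any $D+1$ of these points are affinely independent.

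Let $G$ have columns $(1,x_j)$, and let $G_j$ be $G$ without column $j$. Fix $x$ in the interior of the convex hull of the $x_j$. The polytope $P=\{p\ge0:Gp=(1,x)\}$ has dimension $r$. Put $P_j=P\cap\{p_j=0\}$. By the coarea formula, the densities of $X$ at $x$ under $\mathbb E_{[N]}$ and $\mathbb E_{[N]\setminus\{j\}}$ are

$$\rho=\frac{(N-1)!\,\mathrm{vol}_r(P)}{\sqrt{\det GG^\top}},\qquad\rho_j=\frac{(N-2)!\,\mathrm{vol}_{r-1}(P_j)}{\sqrt{\det G_jG_j^\top}}.$$

Let $c$ be the centroid of $P$. Let $h_j$ be its distance from $\{p_j=0\}$ within the affine hull of $P$. The projection of $e_j$ onto $\ker G$ has squared length $\det G_jG_j^\top/\det GG^\top$, and $h_j$ is $c_j$ divided by that length. Hence

$$y_j:=\frac{h_j\,\mathrm{vol}_{r-1}(P_j)}{\mathrm{vol}_r(P)}=(N-1)\,c_j\,\frac{\rho_j}{\rho}.$$

The pyramids with apex $c$ and bases $P_j$ cover $P$, so $\sum_jy_j\ge r$.

We also have $y_j\le1$. Indeed, the distance of a uniform point of $P$ from $\{p_j=0\}$ has a log-concave density $g$ on $[0,\infty)$, by the Brunn-Minkowski inequality. Its mean is $h_j$, and $y_j=g(0)h_j$. A log-concave density has a nondecreasing hazard rate, so its mean is at most $1/g(0)$.

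These two facts, Hölder's inequality and $\sum_jc_j=1$ give

$$\frac rN\le\frac1N\sum_jy_j^{1/4}\le\frac1N\sum_j(Nc_j)^{1/4}\Big(\frac{\rho_j}\rho\Big)^{1/4}\le\Big(\frac1N\sum_j\Big(\frac{\rho_j}\rho\Big)^{1/3}\Big)^{3/4}.$$

Thus $(r/N)^4\rho\le(\frac1N\sum_j\rho_j^{1/3})^3$. Integrating against $\varphi$ and using superadditivity proves (5).

Now delete uniformly random indices one at a time, applying (5) at each step. The factors telescope to give

$$\mathbb E\big[u(J)^{1/3}\,\big|\,|J|=m\big]\ge\left[\binom m{D+1}\Big/\binom N{D+1}\right]^{4/3}u([N])^{1/3},$$

which holds trivially for $m\le D$. The bracket has mean $\theta^{D+1}$ when $m$ is Binomial$(N,\theta)$. Jensen's inequality completes the proof. ∎

The Kac-Rice integrand contains a Hessian determinant, which depends on about $d^2/2$ linear statistics. The second lemma uses only its degree, which is $d$. Write $|a|=\sum_ja_j$ for $a\ge0$. For a function $R$ that is homogeneous of degree $d$, define the truncation

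$$[R]_\eta(a)=|R(a)|\,\mathbf 1\{|R(a)|\ge\eta|a|^d\}.$$

It is again homogeneous of degree $d$.

**Lemma 2.** There is $c=c(N,d)>0$ with the following property. Let $x_j\in\mathbb R^{d+1}$, let $\varphi\ge0$ be bounded, and let $Q$ be a homogeneous polynomial of degree $d$ on $\mathbb R^N$. Then, for every $\eta>0$,

$$\mathbb E_{[N]}\big[\varphi(X)[Q]_\eta\big]\le(5N)^{3(d+1)}\,\theta^{-12(d+1)}\,\Big\|\mathbb E_J\big[\varphi(X)[Q]_{c\eta}\big]\Big\|_{1/3}.$$

*Proof.* We bound $Q$ by terms that depend on few coordinates, and then show that $Q$ controls each term on every face.

Let $\tilde Q$ be the symmetric $d$-linear form of $Q$. Consider a set $B\subseteq[N]$ with $|B|\le d+1$ and a tuple $\kappa\in([N]\setminus B)^d$. Call $(x,a)\in\mathbb R^{d+1}\times\mathbb R_+^N$ *compatible* with $(B,\kappa)$ if the vectors $x_b-x$, $b\in B$, are linearly independent, and every entry $i$ of $\kappa$ satisfies

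$$x_i-x=\sum_{b\in B}\gamma_{ib}(x_b-x)\quad\text{with}\quad a_i|\gamma_{ib}|\le a_b\ \text{ for all }b\in B.\tag{6}$$

In that case put $v_i=e_i-\sum_b\gamma_{ib}e_b$ and

$$\omega_{B,\kappa}(x,a)=\big|\tilde Q(a_{\kappa_1}v_{\kappa_1},\dots,a_{\kappa_d}v_{\kappa_d})\big|.$$

Otherwise put $\omega_{B,\kappa}=0$. This function is homogeneous of degree $d$ in $a$. By (6), $\|a_iv_i\|_1\le|a|$, so it is bounded on the simplex. Under $\mathbb E_J$ we evaluate it at $(X(p),p)$.

*Step 1: a pointwise bound.* Let $p$ have positive coordinates and put $x=X(p)$. Among the vectors $p_j(x_j-x)$, choose a basis $B$ of their span with maximal volume. By Cramer's rule, (6) holds with $a=p$ for every $i\notin B$.

The vector $p-\sum_{i\notin B}p_iv_i$ is supported on $B$ and is a linear relation among the $x_b-x$. It is therefore zero. Multilinearity gives $|Q(p)|\le\sum_\kappa\omega_{B,\kappa}$, a sum of at most $N^d$ terms. Put $\eta_1=\eta/(2N^d)$. The terms below $\eta_1$ contribute at most $\eta/2$, so

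$$[Q]_\eta\le2\sum_{B,\kappa}[\omega_{B,\kappa}]_{\eta_1}.\tag{7}$$

*Step 2: a reverse bound on each face.* Put $\tau=1/(N+d)$ and $c=d!\,(\tau/4)^d/(2N^d)$. We claim that for all $B,\kappa$, all nonempty $J$, and almost every $x$,

$$\mathbb E_J\big[[\omega_{B,\kappa}]_{\eta_1}\,\big|\,X=x\big]\le(60N)^d\,\mathbb E_J\big[[Q]_{c\eta}\,\big|\,X=x\big].\tag{8}$$

Fix $x$ and write $\omega=\omega_{B,\kappa}(x,\cdot)$. Let $C$ be the cone of vectors $a\ge0$ supported on $J$ with $\sum_ja_j(x_j-x)=0$. Given $X=x$, the vector $p$ is uniform on $C\cap\{|a|=1\}$. For any $R\ge0$ that is homogeneous of degree $d$,

$$\int_{C\cap\{|a|\le\lambda\}}R\,da=c_0\,\lambda^{\dim C+d}\ \mathbb E_J[R\mid X=x],\tag{9}$$

where $c_0>0$ depends on neither $R$ nor $\lambda$.

We may assume that $\omega$ is positive somewhere on $C$. For $I\subseteq[d]$, define the linear map

$$\Phi_Ia=a+\tau\sum_{l\in I}a_{\kappa_l}v_{\kappa_l}.$$

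Suppose $a\in C$ and $\omega(a)>0$. By (6), each $v_{\kappa_l}$ is supported within the support of $a$. Since $\tau d\le1$, we get $\Phi_Ia\in C$ and $|\Phi_Ia|\le(1+\tau d)|a|\le2|a|$.

In particular, each $v_{\kappa_l}$ lies in the span of $C$, so $\Phi_I$ preserves that span. Dropping the coordinates in $B$ is injective on the span. On the remaining coordinates, $\Phi_I$ acts diagonally with entries at least one. Hence its determinant on the span of $C$ is at least one.

The $d$-th mixed finite difference of $Q$ gives

$$d!\,\tau^d\,\omega(a)=\Big|\sum_{I\subseteq[d]}(-1)^{|I|}Q(\Phi_Ia)\Big|\qquad\text{when }\omega(a)>0.$$

So some $I$ has $|Q(\Phi_Ia)|\ge d!\,(\tau/2)^d\omega(a)$. If also $\omega(a)\ge\eta_1|a|^d$, this value is at least $c\eta|\Phi_Ia|^d$. Thus, on $C\cap\{\omega>0\}$,

$$d!\,(\tau/2)^d\,[\omega]_{\eta_1}(a)\le\sum_I[Q]_{c\eta}(\Phi_Ia).$$

Integrate over the part of this set with $|a|\le1$, change variables in each term, and use (9). This proves (8), because the resulting constant is

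$$\frac{4^d(1+\tau d)^{N+d}}{d!\,\tau^d}\le\Big(\frac{4e^2(N+d)}d\Big)^d\le(60N)^d.$$

*Step 3: conclusion.* Each function $\varphi(X)[\omega_{B,\kappa}]_{\eta_1}$ depends only on $X$ and on the coordinates in $B$ and $\kappa$. These are at most $3d+2$ linear statistics. Apply Lemma 1 to each term of (7), and then apply (8). There are at most $(N+1)^{d+1}N^d$ terms, and

$$2(N+1)^{d+1}N^d(60N)^d\le(5N)^{3(d+1)}.\qquad∎$$

### C. Proof of Theorem 2

Fix $s$. Repeat each function $f(\cdot,z_i)$ exactly $k$ times to obtain $f_1,\dots,f_N$, where $N=nk$, and write $F_p=\sum_jp_jf_j$. Under $\mathbb E_{[N]}$, the total weights of the $n$ samples are Dirichlet$(k,\dots,k)$. Under $\mathbb E_J$ with $J$ random, they have the law of $p'$.

Let $\Gamma_J(A)$ be the $\mathbb E_J$-expected number of admissible points in $A$. Put $C_1=(5N)^{3(d+1)}\theta^{-12(d+1)}$. We will show that

$$\Gamma_{[N]}(A)\le C_1\|\Gamma_J(A)\|_{1/3}.\tag{10}$$

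Stationarity and nondegeneracy do not depend on coordinates. By superadditivity, it is enough to treat sets inside one chart $O\subseteq\mathbb R^d$.

Let $Q_w(p)=\det\nabla^2F_p(w)$, a homogeneous polynomial of degree $d$ in $p$. Let $\psi\ge0$ be continuous with compact support in $O\times\mathbb R$. Let $\phi_\varepsilon$ be the uniform density on the ball of radius $\varepsilon$ about the origin of $\mathbb R^d$. Define

$$R_\varepsilon^\eta(p)=\int_O\psi(w,F_p(w))\,\phi_\varepsilon(\nabla F_p(w))\,[Q_w]_\eta(p)\,dw.$$

For each $w$, apply Lemma 2 with $x_j=(f_j(w),\nabla f_j(w))$. The constant $c$ does not depend on $w$. Integrating and using superadditivity gives

$$\mathbb E_{[N]}R_\varepsilon^\eta\le C_1\|\mathbb E_JR_\varepsilon^{c\eta}\|_{1/3}.\tag{11}$$

By the area formula, $R_\varepsilon^\eta(p)=\int\phi_\varepsilon(y)R^\eta(p,y)\,dy$, where

$$R^\eta(p,y)=\sum_{w:\ \nabla F_p(w)=y,\ |Q_w(p)|\ge\eta}\psi(w,F_p(w)).$$

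The contributing pairs $(p,w)$ lie in a compact set on which the inverse Hessians are bounded. The Hessians are uniformly continuous near this set. By the inverse function theorem, the points in the sum are uniformly separated. Hence $R^\eta(p,y)$ is bounded uniformly in $p$ and $y$.

The same theorem shows that each nondegenerate zero of $\nabla F_p$ continues to exactly one nearby solution for small $y$. By compactness, the contributing solutions can accumulate, as $y\to0$, only at zeros with $|Q_w(p)|\ge\eta$. Therefore

$$R^{2\eta}(p,0)\le\liminf_{\varepsilon\to0}R_\varepsilon^\eta(p)\le\limsup_{\varepsilon\to0}R_\varepsilon^\eta(p)\le R^\eta(p,0).$$

Fatou's lemma and its reverse turn (11) into

$$\mathbb E_{[N]}R^{2\eta}(p,0)\le C_1\|\mathbb E_JR^{c\eta}(p,0)\|_{1/3}.$$

As functionals of $\psi$, these finitely many expectations are Radon measures. The inequality thus extends to indicators of Borel sets, by $L^1$ approximation and monotone convergence. Take the indicator of $A\times(-\infty,t]$ and let $\eta\downarrow0$. This proves (10).

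Let $T$ be the set of samples with at least one copy in $J$. It is uniform over subsets of $[n]$, since $(1-\theta)^k=1/2$. Define

$$\Lambda_T=\delta_\bot+C_1\,\mathbb E[\Gamma_J\mid T],$$

which depends only on $s_T$. Whatever its selection rule, the learner satisfies $P_{W|S=s}\le\delta_\bot+\Gamma_{[N]}$. Now (10), conditional Jensen and superadditivity give (2). Finally, $K(s)=1+C_1M(s)$ and $C_1\le(5nk)^{15(d+1)}$. ∎

### D. Proof of Theorem 3

Repeat the preceding proof with the factor $\mathbf 1\{\nabla^2F_p(w)\succ0\}$ in each integral and count. For fixed $w$, the integrand is a bounded function of the value, gradient and Hessian of $F_p$. These are $D=(d+1)(d+2)/2$ linear statistics of $p$. Lemma 1 gives (11) with $c=1$ and with $C_1$ replaced by

$$\theta^{-4(D+1)}\le(2k)^{2(d+2)^2}.$$

The limiting argument is unchanged, because positive definiteness is locally constant among nonsingular symmetric matrices. ∎

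### E. Proof of Corollary 1

The first claim follows from (1), Theorem 1(b) and concavity of the square root. For the second, apply Theorem 1(c) to a learner that returns an admissible point violating (3) whenever one exists. Admissible points are isolated, hence countable, so a measurable choice exists by the Lusin-Novikov theorem. ∎

### F. Proof of Proposition 1

Here $W=\sum_ip_iZ_i$. Put $L=\max\{1,\lfloor\log_2(\sqrt k/8)\rfloor\}$. Choose $\min\{dL,16n\}$ of the points $2^{-l}e_j$, with $j\in[d]$ and $l\in[L]$. Give each mass $1/(16n)$, and put the remaining mass at the origin.

We claim that, for each chosen point $z=2^{-l}e_j$,

$$\sup_A|P_{W|Z_1=z}(A)-P_W(A)|\ge1/2.$$

If $k<256$, then $L=1$. The event $W_j>0$ has conditional probability one and unconditional probability at most $1/16$.

If $k\ge256$, then $2^L\le\sqrt k/8$. Put $V=2^{l-1}nW_j$. Since $\mathbb E|np_i-1|\le k^{-1/2}$, under either law we have

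$$\mathbb E\Big|V-\sum_i2^{l-1}Z_{ij}\Big|\le2^{L-1}k^{-1/2}\le1/16.$$

For an unconditioned sample, the mean distance of $2^{l-1}Z_{ij}$ from the integers is at most $1/(16n)$. The conditioned sample contributes exactly $1/2$. Thus $\mathrm{dist}(V,\mathbb Z)$ has unconditional mean at most $1/8$ and conditional mean at least $3/8$. It takes values in $[0,1/2]$, which proves the claim.

By Pinsker's inequality, the Jensen-Shannon divergence between $P_{W|Z_1=z}$ and $P_W$ is at least $1/8$. Averaging over $z$ gives

$$I_{JS}(W;Z_1)\ge\frac{\min\{dL,16n\}}{128n}.$$

The result follows by symmetry, since $L$ is at least a constant multiple of $\log(2k)$. ∎

### G. Proof of Proposition 2

Let $L=\lceil(1-q)^{-n}\rceil$ and $\mathcal M=(0,L)$. A sample is a vector $z\in\{0,1\}^L$ of independent Bernoulli$(q)$ bits. Put $\ell(w,z)=z_{\lceil w\rceil}$. For small $\varepsilon>0$, define $f$ by

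$$\partial_wf(w,z)=1-(1+\varepsilon-z_{\lceil w\rceil})\sin^2(\pi w).$$

This loss is $C^2$. On $(j-1,j)$, the function $F_p$ has two admissible points if $\sum_ip_iZ_{ij}<\varepsilon$, and none otherwise.

As $\varepsilon\downarrow0$, the expected count tends to $2L(1-q)^n\le4$. For the weights $p'$, it tends to at most $2L(1-q/2)^n$. A small enough $\varepsilon$ gives the first and third claims.

With probability $1-(1-(1-q)^n)^L\ge1-1/e$, some coordinate $j$ vanishes on the whole sample. The two points in $(j-1,j)$ then have $L_E=0$ and $L_P=q$. ∎

### H. Proof of Proposition 3

Put $m=d-1$. Let $H$ be a standard Gaussian symmetric $m\times m$ matrix for the Frobenius inner product. Put $q=\Pr(H\succ0)$ and $L=\lceil1/q\rceil$. A sample $z=(H_1,\dots,H_L)$ consists of independent copies of $H$. On $\mathcal M=(0,L)\times\{v\in\mathbb R^m:\|v\|<1\}$, define

$$f((u,v),z)=\sin^4(\pi u)\Big(v^\top H_{\lceil u\rceil}v-\frac{\operatorname{tr}H_{\lceil u\rceil}}{\sqrt m}\Big).$$

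This loss is $C^2$. At each point it is a centered Gaussian variable with variance at most $4$.

Let $G_j=\sum_ip_iH_j(Z_i)/\|p\|_2$. For every fixed $p$, the $G_j$ are independent copies of $H$. At a nondegenerate local minimum with $\lceil u\rceil=j$, the $v$-block of the Hessian forces $u\notin\mathbb Z$ and $G_j\succ0$. Stationarity then forces $(u,v)=(j-\frac12,0)$. Conversely, this point is a nondegenerate local minimum whenever $G_j\succ0$. Hence $\mathbb EM_0(S)\le Lq\le2$.

Let the learner return the minimum with the smallest $j$. It exists with probability at least $1-1/e$. The selected $G_j$ has the law of $H$ conditioned on $H\succ0$, independently of $p$.

Write $\mathbb E_+$ for expectation under this conditioning. The eigenvalues have density proportional to $\prod_{a<b}|\lambda_a-\lambda_b|\,e^{-\sum_a\lambda_a^2/2}$ on $\mathbb R_+^m$. Integration by parts with the vector fields $(\lambda_a)_a$ and $(\lambda_a^2)_a$ gives

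$$\mathbb E_+\operatorname{tr}H^2=\frac{m(m+1)}2,\qquad\mathbb E_+\operatorname{tr}H^3=(m+1)\,\mathbb E_+\operatorname{tr}H.$$

By Cauchy-Schwarz, $(\mathbb E_+\operatorname{tr}H^2)^2\le\mathbb E_+\operatorname{tr}H\cdot\mathbb E_+\operatorname{tr}H^3$. Hence $\mathbb E_+\operatorname{tr}H\ge m^{3/2}/2$.

Given $p$ and all the $G_j$, the variable $\operatorname{tr}H_j(Z_i)/\sqrt m$ has mean $(p_i/\|p\|_2)\operatorname{tr}G_j/\sqrt m$ and variance at most one. Also $\mathbb E\|p\|_2^2=(k+1)/(nk+1)\le2/n$. Symmetry and Jensen's inequality give

$$\mathbb E\frac{p_i}{\|p\|_2}\ge\frac1{\sqrt{2n}},\qquad\mathbb E\frac{p_i^2}{\|p\|_2^2}=\frac1n.$$

With $\ell=f$, and using $(\operatorname{tr}H)^2\le m\operatorname{tr}H^2$, we obtain

$$\overline{\mathrm{gen}}=-\mathbb E\,\ell(W,Z_i)\ge\frac{(1-1/e)\,m}{2\sqrt{2n}}\ge\frac m{5\sqrt n},\qquad\mathbb E\,\ell(W,Z_i)^2\le1+\frac{m^2}n.$$

Under $P_W\otimes\mu$, the loss has mean zero and second moment at most one. With $x_i$ as in Section IV-A, we have $\overline{\mathrm{gen}}=-2\,\mathbb E_{\widehat P_i}[x_i\ell]$. We also have $I_{JS}(W;Z_i)\ge\frac12\mathbb E_{\widehat P_i}x_i^2$, because $h(x)+h(-x)\ge x^2$. Cauchy-Schwarz now gives

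$$I_{JS}(W;Z_i)\ge\frac{\overline{\mathrm{gen}}^{\,2}}{8(1+m^2/n)}\ge\frac{m^2}{200(n+m^2)}.\qquad∎$$

## V. Worked Examples

**Mean estimation.** Take $d=k=1$ and $f(w,z)=(w-z)^2$, so that $W=\sum_ip_iZ_i$. For $n=2$ this is the weighted average studied in [1], with a uniformly random weight. Since $M_0\le1$, Theorems 1 and 3 give

$$I_{JS}(W;Z_i)\le\frac{38\log2}n<\frac{27}n\quad\text{for every distribution on }\mathbb R.$$

The mutual information can be infinite for every $n$. Let $Z=e^Y$, where $Y$ is a positive integer with infinite entropy, and put $Y^*=\max_iY_i$. The integer $Y^*-\lceil\log W\rceil$ lies between $0$ and $-\log\min_ip_i$. It has finite mean and hence finite entropy, so $H(Y^*\mid W)<\infty$.

On the other hand, $\Pr(Y^*=Y_1=y)\sim P_Y(y)$ as $y\to\infty$ in the support, while $\Pr(Y^*=y)\le nP_Y(y)$. The diagonal terms therefore make $I(Y^*;Y_1)$ infinite, and so $I(W;Z_1)=\infty$. For bounded evaluation losses, the bound of [13] is infinite here, while (1) is $O(n^{-1/2})$.

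**Robust location estimation.** The non-convex loss $f(w,z)=(w-z)^2/(1+(w-z)^2)$ is a smooth analogue of the truncated square in [1]. The derivative of $F_p$ is a rational function whose numerator has degree at most $4n-3$. Thus $M<4n$. Every stationary-point learner has average Jensen-Shannon information $O(\log(2nk)/n)$ under every distribution.

**Polynomial models.** Suppose that $f(\cdot,z)$ is a polynomial of degree at most $r\ge2$ on $\mathbb R^d$, as in phase retrieval. Bézout's theorem gives $M\le(r-1)^d$. For any fixed evaluation loss in $[0,1]$, with probability at least $1-\delta$, all nondegenerate stationary points of $F_p$ have generalization gap

$$O\left(\sqrt{\frac{d\log(nkr)+\log(1/\delta)}n}\right).$$

The data may have arbitrarily heavy tails, and the evaluation loss may be discontinuous.

## VI. Conclusion

For $C^2$ losses with Dirichlet sample weights, the dimension and a half-sample count of nondegenerate stationary points bound the Jensen-Shannon information and the generalization error at all such points. Counting only local minima raises the dependence on the dimension from linear to quadratic.

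Theorem 2 is informative only when $d\log(2nk)$ is small compared with $n$, so it does not cover overparameterized models. The count $M$ may also be hard to compute. We do not know whether the factor $\log n$ in Theorem 2 is necessary for bounded $k$.
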